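\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cpi}{\boldsymbol{\pi}}
\newcommand{\pb}{\overline{\pi}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\Av}{\mathsf{E}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\|#2)}

\title{Optimistic Path Consistency for Entropy-Regularized RL:\\ Quasi-Polynomial Sample Complexity and Minimax Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many episodes are needed to solve a fixed-horizon max-entropy reinforcement learning problem when the only structural assumption is that its optimal policy is log-linear. The state space, the action space and the dynamics are arbitrary, and we assume no coverage, no completeness and no simulator. Let $n$ be the horizon and $d$ the feature dimension, and let rewards, features and per-step parameters have norm at most one. At every temperature $\tau>2/\cpi\approx0.637$, an optimistic path consistency algorithm finds an $\eps$-optimal policy from $(d+1)^{O(\log(n/\eps))}$ episodes. We prove a matching lower bound, with two actions and known transitions. Hence, when $d$ and $n$ are polynomially related, the minimax sample complexity at these temperatures is $n^{\Theta(\log n)}$, and at no fixed temperature is it polynomial. The upper bound rests on a dimension-free inequality for cumulant tensors. The lower bound combines Blackwell approachability with a sum-of-squares analysis of expander walks.
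\end{abstract}

\noindent\textbf{Keywords:} reinforcement learning, entropy regularization, realizability, sample complexity, path consistency

\section{Introduction}

In max-entropy Reinforcement Learning (RL), an agent maximizes its rewards minus a multiple of the divergence of its policy from a baseline policy. The optimal policy is then a Boltzmann measure, so it is natural to look for it among softmax policies. One would like to succeed whenever this class contains the optimal policy, which is the \emph{realizability assumption}. Most guarantees ask for much more: that the class be closed under policy improvement \citep{BR}, or that it represent the $Q$-functions of the policies met during training \citep{AKLM,CSS}, usually together with a condition on the states that these policies visit.

\citet{GV} take realizability itself as their starting point. They fix the horizon, give each step its own log-linear policy, and study the global convergence of the resulting \emph{Matryoshka Policy Gradient} (MPG) on continuous state and action spaces. Their analysis uses exact gradients and gives no rate. Among the matters they leave open are learning from sampled trajectories, the sample efficiency of the framework, and a variant based on the path consistency principle of \citet{Nachum}.

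Behind these lies a question that does not depend on the choice of algorithm: \emph{does realizability alone make max-entropy RL learnable from a reasonable number of trajectories?} Without regularization, the analogous question has a negative answer. Even when the optimal $Q$-function is linear, the number of samples can be exponential in the smaller of the dimension and the horizon \citep{WAS,WWK}. A constant temperature does not obviously help. It keeps each optimal decision within a constant factor of the baseline, but over a whole episode these factors multiply, and the baseline may visit the relevant states with exponentially small probability.

We show that above an explicit constant temperature, the sample complexity is exactly quasi-polynomial.

\paragraph{Contributions.}
Let $n$ be the horizon, $d$ the feature dimension and $\tau$ the temperature. We write $\cpi=3.14\ldots$ to distinguish the number from a policy, and set $\tau_0:=2/\cpi$.
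\begin{enumerate}[label=(\roman*)]
\item For each $\tau>\tau_0$, realizability alone allows one to learn an $\eps$-optimal policy from $(d+1)^{O(\log(n/\eps))}$ episodes. At every positive temperature, the same algorithm is polynomial in the horizon for fixed $d$ (Theorem~\ref{thm:upper}).
\item At every fixed temperature, every algorithm needs $m^{\Omega(\log m)}$ episodes, where $m=\min(d,n)$ (Theorem~\ref{thm:lower}). In particular, no trajectory-based version of MPG has a polynomial guarantee under realizability alone.
\item The two bounds match, including in their dependence on large temperatures: the logarithm of the minimax sample complexity is of order $\log^2n/\log(2\tau)$ (Corollary~\ref{cor:minimax}).
\end{enumerate}

\paragraph{Comparison with previous results and approaches.}
The closest positive result is that of \citet{FMR}, who show that MDPs with a linear optimal regularized $Q$-function are efficiently learnable if the agent can \emph{reset} the environment to states it has seen. We allow only complete episodes. \citet{XPO} combine optimism with the identity behind path consistency in deterministic MDPs, and their bounds involve a coverability or extrapolation coefficient of the problem. \citet{Huang} treat log-linear policies in contextual bandits, in terms of the coverage of the baseline. Importance sampling from the baseline needs no such assumption, but costs a factor $e^{O(n/\tau^2)}$. To our knowledge, no bound subexponential in both $d$ and $n$ was known under realizability alone at a constant temperature. The known lower bounds for linear optimal values \citep{WAS,WWK,WSG} concern the unregularized problem.

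Our algorithm follows the optimistic elimination scheme of \citet{Jiang}. Its iterations are counted by the determinant argument used for bilinear classes by \citet{Du}, with the projection bound of \citet{Vakili}. What is new is that this scheme applies with no assumption on the dynamics. The reason is Proposition~\ref{prop:cumulant}, which places every log-partition function in a fixed ball of the Drury--Arveson space \citep{Drury,Arveson}. \citet{SSS} used the same space to learn sigmoidal classifiers.

The lower bound borrows from \citet{WWK} the idea of hiding a final reward behind a random termination. The rest proceeds as follows:
\begin{enumerate}[label=\roman*)]
\item The state records the optimal value as a function of a hidden index. The environment has to keep this function bounded against every sequence of actions, which is an approachability problem in the sense of \citet{Blackwell}.
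\item By randomizing the baseline policy, the environment can give a decision an almost exactly quadratic value (Lemma~\ref{lem:quadrature}). Such decisions handle every direction, except those that look like a point mass minus a pseudo-distribution.
\item A second kind of decision handles the remaining directions (Proposition~\ref{prop:move}). This uses a sum-of-squares form of the expander walk bound of \citet{AKS}, in the spirit of \citet{Alev}.
\end{enumerate}

\section{Fixed-horizon max-entropy RL}

\subsection{Definitions}

\paragraph{Markov Decision Process.}
We index time by the number of decisions that remain. The state space is a disjoint union $\mathcal S_n\cup\dots\cup\mathcal S_0$ of standard Borel spaces, and the action space $\mathcal A$ is standard Borel. An episode starts at $S_n\in\mathcal S_n$ with law $\nu$. For $i=n,\ldots,1$, the agent chooses $A_i$, and the pair $(R_i,S_{i-1})\in[-1,1]\times\mathcal S_{i-1}$ is drawn from a law that depends only on $(S_i,A_i)$. A time-homogeneous MDP is obtained by taking copies of one state space.

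\paragraph{Policies.}
A policy $\pi=(\pi^{(1)},\ldots,\pi^{(n)})$ consists of one kernel from $\mathcal S_i$ to $\mathcal A$ for each $i$. Since the state determines $i$, we write $\pi(\cdot|s)$. We fix an arbitrary baseline policy $\pb$ and a temperature $\tau>0$.

\subsection{Objective and optimal policy}

The objective is
\[
J_n(\pi):=\EE_\pi\Big[\sum_{i=1}^n\big(R_i-\tau\KL{\pi}{\pb}(S_i)\big)\Big].
\]
Put $V_*=0$ on $\mathcal S_0$ and, for $s\in\mathcal S_i$,
\[
Q_*(a,s):=\EE\big[R_i+V_*(S_{i-1})\,\big|\,S_i=s,A_i=a\big],\qquad
V_*(s):=\tau\log\int e^{Q_*(a,s)/\tau}\,\pb(\mathrm da|s).
\]
Let $\pi_*(\mathrm da|s):=e^{(Q_*(a,s)-V_*(s))/\tau}\pb(\mathrm da|s)$ and $J_*:=\int V_*\,\mathrm d\nu\in[-n,n]$. The following identities are standard \citep{Nachum,GV}.

\begin{lem}\label{lem:path}
For every policy $\pi$,
\[
\EE_\pi\Big[\sum_{i=1}^n\big(R_i-Q_*(A_i,S_i)+V_*(S_i)\big)\Big]=J_*,\qquad
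J_*-J_n(\pi)=\tau\,\EE_\pi\Big[\sum_{i=1}^n\KL{\pi}{\pi_*}(S_i)\Big].
\]
\end{lem}

Thus $\pi_*$ is optimal. We call $\pi$ \emph{$\eps$-optimal} if $J_n(\pi)\ge J_*-\eps$.

\section{Optimistic Path Consistency}

\subsection{Policy parametrization}

Let $\BB$ be the closed Euclidean unit ball of $\RR^d$, and let $\psi(a,s)\in\BB$ be a measurable feature map. For $\vartheta\in\BB$, define
\[
u_\vartheta(a,s):=\vartheta\cdot\psi(a,s)-\tau\log\int e^{\vartheta\cdot\psi(a',s)/\tau}\,\pb(\mathrm da'|s).
\]
This function is bounded by $2$ and is $2$-Lipschitz in $\vartheta$. As in MPG, each step has its own parameter: for $\theta=(\theta^{(1)},\ldots,\theta^{(n)})\in\BB^n$ and $s\in\mathcal S_i$,
\[
\pi_\theta(\mathrm da|s):=\exp\big(u_{\theta^{(i)}}(a,s)/\tau\big)\,\pb(\mathrm da|s).
\]
Our one structural assumption is that of \citet{GV}, with a normalization.

\begin{enumerate}[label=\textbf{A\arabic*.}]
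\item \textbf{Realizability.} The optimal policy equals $\pi_{\theta_*}$ for some $\theta_*\in\BB^n$.
\end{enumerate}

A1 does not require $V_*$ to be linear, and $V_*$ may be of order $n$. A \emph{learner} knows $\pb$, $\psi$ and $\tau$, plays episodes with any history-dependent strategy, and outputs a policy. We denote by $N(n,d,\tau,\eps)$ the least number of episodes with which some learner outputs an $\eps$-optimal policy with probability at least $2/3$, on every instance satisfying A1.

\subsection{Definition of the algorithm}

Define
\[
F(\pi,\theta):=\EE_\pi\Big[\sum_{i=1}^n\big(R_i-u_{\theta^{(i)}}(A_i,S_i)\big)\Big].
\]
By the definition of $J_n$, and by Lemma~\ref{lem:path} and A1,
\begin{equation}\label{eq:F}
F(\pi_\theta,\theta)=J_n(\pi_\theta)\quad\text{and}\quad F(\pi_\theta,\theta_*)=J_*\qquad\text{for all }\theta\in\BB^n.
\end{equation}
\emph{Optimistic Path Consistency} (OPC) has a number of iterations $T$, a batch size $N_0$ and a tolerance $\eps_0:=\eps/(12\sqrt T)$. Iteration $t=1,\ldots,T$ is as follows:
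\begin{itemize}
\item choose $(\theta_t,v_t)\in\BB^n\times[-n,n]$ that maximizes $v$ subject to $|\widehat F_j(\theta)-v|\le\eps_0$ for all $j<t$;
\item play $N_0$ episodes with $\pi_{\theta_t}$, and let $\widehat F_t(\cdot)$ be the empirical version of $F(\pi_{\theta_t},\cdot)$;
\item if $\widehat F_t(\theta_t)\ge v_t-3\eps/4$, stop and output $\pi_{\theta_t}$.
\end{itemize}
If the constraints are infeasible, or if no iteration stops, OPC outputs $\pb$.

\subsection{Sample complexity: the upper bound}

\begin{thm}\label{thm:upper}
Assume A1 and let $\eps,\delta\in(0,1)$. With $T$ and $N_0$ as in \eqref{eq:T} and \eqref{eq:N0}, OPC outputs an $\eps$-optimal policy with probability at least $1-\delta$, and its number of episodes is bounded as follows.
\begin{enumerate}[label=(\roman*)]
\item If $\tau>\tau_0$, it is
\[
\widetilde O\bigg(\binom{d+k}{k}^{2}\frac{n^5d}{\eps^2}\bigg),\qquad
k=\Big\lceil\frac{\log\Xi}{2\log(\tau/\tau_0)}\Big\rceil,\qquad
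\Xi=\frac{3456\,n^3(1+\tau)^2}{(1-\tau_0^2/\tau^2)\,\eps^2},
\]
where $\widetilde O$ hides a polynomial in $\log\Xi$, $\log\binom{d+k}{k}$ and $\log(2/\delta)$.
\item If $\tau\le1$, the parameters can be chosen so that it is $(2/\tau)^{O(d)}(n/\eps)^{O(1)}\log(2/\delta)$.
\end{enumerate}
\end{thm}

The range $\tau>\tau_0$ allows $\pi_*$ to be far from the baseline. With two actions and a uniform baseline, $\pi_*$ may give probability $0.95$ to one action at every step.

\paragraph{Intuition of the proof.}
At an iteration that does not stop, the residual $v_t-F(\pi_{\theta_j},\theta_t)$ is small for $j<t$ and large for $j=t$. A matrix of small rank cannot have a long triangular pattern of this kind. However, the residual is not of small rank, because of the log-partition function in $u_\vartheta$. Approximating that function uniformly by a polynomial of degree $k$ does not suffice: the error decays geometrically in $k$, but elimination amplifies it by the square root of the rank, which is about $d^{k/2}$. We need the error to be small in a Hilbert norm.

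\begin{prop}\label{prop:cumulant}
For every probability measure $\mu$ on $\BB$, there are real symmetric tensors $c_j\in(\RR^d)^{\otimes j}$ such that
\[
\log\int e^{z\cdot\psi/\tau_0}\mu(\mathrm d\psi)=\sum_{j\ge1}\langle c_j,z^{\otimes j}\rangle\quad\text{for }\|z\|<1,
\qquad\text{and}\qquad\sum_{j\ge1}\|c_j\|^2\le\cpi^2,
\]
where $\|c_j\|$ is the Frobenius norm.
\end{prop}

The constant $\tau_0$ cannot be lowered in this proposition. For $\mu$ uniform on $\{\pm e_1\}$, the integral is $\cosh(z_1/\tau_0)$, which vanishes at $z_1=\mathrm i$.

\subsection{Sample complexity: the lower bound}

\begin{thm}\label{thm:lower}
There are absolute constants $c\in(0,1)$ and $m_0$ such that the following holds whenever $m:=\min(d,n)\ge m_0$. If $1\le\tau\le m^c$ and $\eps\le1/(3\tau)$, then
\[
\log N(n,d,\tau,\eps)\ \ge\ c\,\frac{\log^2m}{\log(2\tau)}.
\]
If $\tau<1$ and $\eps\le\tau/3$, then $\log N(n,d,\tau,\eps)\ge c\log^2m$. Both bounds hold already for finite MDPs with two actions whose transitions are known to the learner.
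\end{thm}

\paragraph{Intuition of the proof.}
Let $\omega$ be a hidden index. Think of the state as a \emph{debt} $w$, a known function of the index, such that the optimal value is $\tau w(\omega)$. A decision changes the debt by a multiple of a function $\ell$ that depends on the action. This makes $\ell(\omega)$ the logit of the optimal policy, although nothing about $\omega$ is revealed. The episode is terminated at a small rate, so the debt is almost never settled, but it must accrue interest to make up for this.

The environment must therefore reduce the debt steadily, whatever the agent does. It can deduct the value of each decision that it offers, and it can pay rewards that are negligible for almost every $\omega$. We build a decision whose value matches a cubic polynomial up to order $k$ for all indices but one, and falls short by $\tau^{-O(k)}2^{-O(k)}$ at the remaining index. This gain is inverse polynomial in $m$ for $k$ of order $\log m/\log(2\tau)$, while the information released per episode is only $m^{-\Omega(k)}$.

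\subsection{The minimax rate}

\begin{cor}\label{cor:minimax}
Fix $A\ge1$. Let $n\to\infty$ with $n^{1/A}\le d\le n^A$ and $n^{-A}\le\eps\le\frac13\min(\tau,1/\tau)$. For each fixed $\tau>\tau_0$,
\[
N(n,d,\tau,\eps)=n^{\Theta(\log n)}.
\]
Moreover, $\log N(n,d,\tau,\eps)=\Theta\big(\log^2n/\log(2\tau)\big)$ uniformly for $1\le\tau\le n^{c/A}$, with constants depending only on $A$.
\end{cor}

In this range, polynomially many episodes suffice exactly when the temperature is at least a fixed power of the horizon.

\section{Conclusion}

Above the temperature $2/\cpi$, a realizable log-linear policy can be learned from quasi-polynomially many episodes in any environment, and this rate cannot be improved. A constant amount of entropy regularization thus removes the exponential cost of exploration. A polynomial guarantee at a fixed temperature, for MPG or any other method, must use more than realizability and trajectories.

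\paragraph{Limitations.}
(a) For $\tau\le\tau_0$, our bounds do not match: the lower bound is quasi-polynomial and the upper bound is exponential in $d$. (b) OPC solves a non-convex problem at each iteration, and we claim no bound on its running time. (c) The lower bound is asymptotic, with large constants. Its baseline policy is not uniform, though it gives each action probability $\Omega(\log^{-4}m)$. We would most like to know the answers to the following questions:
\begin{itemize}
\item Is the sample complexity quasi-polynomial at every fixed temperature?
\item Does the lower bound hold with two actions and a uniform baseline, or with deterministic transitions?
\end{itemize}

\appendix
\section*{Appendix}

The appendix has five parts:
\begin{itemize}
\item \ref{app:rkhs}: the Hilbert space bound on log-partition functions, used for the upper bound.
\item \ref{app:mix} and \ref{app:walk}: the analytic and combinatorial tools for the lower bound.
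\item \ref{app:proofs}: the proofs of Lemma~\ref{lem:path}, of both theorems and of the corollary.
\item \ref{app:assumptions}: the role of each assumption.
\end{itemize}

\section{Reproducing kernel Hilbert spaces}\label{app:rkhs}

Let $\mathcal F$ be the Hilbert space of sequences $g=(g_j)_{j\ge0}$ of real symmetric tensors $g_j\in(\RR^d)^{\otimes j}$, with $\|g\|^2=\sum_j\|g_j\|^2$. We identify $g$ with the power series $\sum_j\langle g_j,z^{\otimes j}\rangle$. This is the Drury--Arveson space, with kernel $1/(1-z\cdot z')$. Its polynomials of degree at most $k$ form a subspace $\mathcal F_k$ of dimension $\binom{d+k}{k}$.

We need a classical form of von Neumann's inequality.

\begin{lem}\label{lem:vN}
Let $U$ be a nilpotent contraction on a finite-dimensional complex Hilbert space. If $\varphi$ is holomorphic on the open unit disc and $\mathrm{Re}\,\varphi\ge0$, then $\varphi(U)+\varphi(U)^*\succeq0$.
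\end{lem}

\begin{proof}
By the Herglotz representation, $\varphi$ is an imaginary constant plus a non-negative mixture of the functions $w\mapsto(1+\zeta w)/(1-\zeta w)$ with $|\zeta|=1$. For $V=\zeta U$,
\[
(1+V)(1-V)^{-1}+(1-V^*)^{-1}(1+V^*)=2(1-V^*)^{-1}(1-V^*V)(1-V)^{-1}\succeq0.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:cumulant}}]
Let $Z(z):=\int e^{z\cdot\psi/\tau_0}\mu(\mathrm d\psi)$. For complex $w$ with $|w|<1$, we have $|\mathrm{Im}\,w|/\tau_0<\cpi/2$, so $\mathrm{Re}\,e^{w/\tau_0}>0$. Hence $\mathrm{Re}\,Z>0$ on the open complex unit ball. There $\log Z$ is holomorphic and equals its homogeneous expansion, which defines the $c_j$.

Fix $k$. For a power series $f$, let $M_f$ be the operator on the complexification of $\mathcal F_k$ that multiplies by $f$ and discards the terms of degree above $k$. The map $f\mapsto M_f$ is a unital algebra homomorphism. If $f(0)=0$, then $M_f$ is nilpotent and $M_{\varphi\circ f}=\varphi(M_f)$ for every $\varphi$ holomorphic near $0$.

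For $\psi\in\BB$, the operator $M_{z\cdot\psi}$ sends each $g_j$ with $j<k$ to the symmetrization of $\psi\otimes g_j$, so it is a contraction. Apply Lemma~\ref{lem:vN} with $\varphi(w)=e^{w/\tau_0}$ and integrate over $\psi$. This gives $M_Z+M_Z^*\succeq0$, or equivalently
\[
\|(M_Z-1)g\|\le\|(M_Z+1)g\|\quad\text{for all }g.
\]
Thus, for $f:=(Z-1)/(Z+1)$, the operator $M_f$ is a nilpotent contraction.

We have $\log Z=\log\frac{1+f}{1-f}$, and both functions $\frac{\cpi}2\pm\mathrm i\log\frac{1+w}{1-w}$ have non-negative real part on the disc. By Lemma~\ref{lem:vN} again, $B:=M_{\log Z}$ satisfies $\cpi\pm\mathrm i(B-B^*)\succeq0$, that is, $\|B-B^*\|\le\cpi$. The range of $B$ is orthogonal to the constant function $1$, so $B^*1=0$. Therefore
\[
\sum_{j\le k}\|c_j\|^2=\|B1\|^2=\|(B-B^*)1\|^2\le\cpi^2,
\]
and we let $k\to\infty$.
\end{proof}

\section{Mixtures of baseline policies}\label{app:mix}

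For the lower bound, we fix $\tau\ge1$ and an integer $K$, and set
\begin{equation}\label{eq:constants}
q:=(15/16)^K,\qquad\lambda:=\frac1{2\tau},\qquad c_0:=\frac1{2K^4},\qquad\alpha:=(32\tau)^{-2k},
\end{equation}
where $k$ is the largest integer for which $\alpha\ge\sqrt q$. We assume that $k\ge1$, which implies $k\le K$ and $\tau\le2^K$. We also assume that $K$ exceeds an absolute constant, so that $q\le1/16$ and $c_0\ge5\sqrt q$. In particular, $c_0\alpha\ge5q$.

For an action $A\in\{\pm1\}$ whose baseline law has mean $\beta$, put
\[
\phi_\beta(z):=\log\EE\,e^{(A-\beta)z}=\log(\cosh z+\beta\sinh z)-\beta z.
\]

\begin{lem}\label{lem:quadrature}
There are finitely supported non-negative measures $\mu_1,\mu_2$ on $\{|\beta|\le1-K^{-4}\}$, each of mass at most $1$, such that
\begin{enumerate}[label=(\roman*)]
\item $\big|\int\phi_\beta(z)\,\mu_1(\mathrm d\beta)-c_0z^2/2\big|\le4^{-K^2}$ for $|z|\le1/2$;
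\item $\big|(1-x)\int\phi_\beta(\lambda x)\,\mu_2(\mathrm d\beta)-G(x)\big|\le(4x)^k$ for $0\le x\le1/8$, where
\[
G(x):=c_0\Big(\alpha x^2+\frac{\lambda^2}2x^2(1-x)\Big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $M=K^2$ and let $P_j$ denote the Legendre polynomials. Gauss--Legendre quadrature provides positive weights $m_j$ at the roots $\beta_j$ of $P_M$ such that $\sum_jm_jf(\beta_j)=\frac12\int_{-1}^1f$ for all polynomials $f$ of degree less than $2M$. Since $|P_M(\pm1)|=1$ and $|P_M'|\le M^2$ on $[-1,1]$ by Markov's inequality, we have $1-|\beta_j|\ge M^{-2}$. Hence, for any polynomial $\varphi$ with $|\varphi|\le1$ on $[-1,1]$, the measure
\[
\mu_\varphi:=c_0\sum_jm_j\frac{1+\varphi(\beta_j)}{1-\beta_j^2}\,\delta_{\beta_j}
\]
is non-negative and has mass at most $1$.

Let $\Phi(z):=c_0^{-1}\int\phi_\beta(z)\mu_\varphi(\mathrm d\beta)$ and $t:=\tanh z$. Since $\phi_\beta'(z)=(1-\beta^2)t/(1+\beta t)$,
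\begin{equation}\label{eq:series}
\Phi'(z)=\sum_{l\ge0}(-1)^lt^{l+1}\sum_jm_j\big(1+\varphi(\beta_j)\big)\beta_j^l,
\qquad\text{while}\qquad
z=\sum_{l\ge0}(-1)^lt^{l+1}\,\frac12\int_{-1}^1\beta^l\,\mathrm d\beta.
\end{equation}

(i) Take $\varphi=0$. The coefficients of the two series agree for $l<2M$ and differ by at most $2$ otherwise. Thus $|\Phi'(z)-z|\le2\cdot4^{-M}$ for $|z|\le1/2$, and we integrate from $0$.

(ii) Let $\Psi(z):=\alpha(z/\lambda)^2/(1-z/\lambda)$ and expand $\Psi'(\operatorname{artanh}t)=\sum_{l\ge0}g_lt^{l+1}$. For complex $|t|\le\lambda/4$, we have $|\operatorname{artanh}t|\le\lambda/2$, so $|\Psi'(\operatorname{artanh}t)|\le3\alpha/\lambda$. Cauchy's estimate gives $|g_l|\le\alpha(8\tau)^{l+2}$.

Let $\mathcal L$ be the linear form on polynomials with $\mathcal L(\beta^l)=(-1)^lg_l$, and take
\[
\varphi:=\sum_{j<k}(2j+1)\mathcal L(P_j)P_j .
\]
By orthogonality, $\frac12\int_{-1}^1\varphi(\beta)\beta^l\,\mathrm d\beta=(-1)^lg_l$ for $l<k$. By the three-term recurrence, the absolute values of the coefficients of $P_j$ sum to at most $3^j$. So $|\varphi|\le k^23^k(8\tau)^{k+1}\alpha\le1$ on $[-1,1]$.

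By \eqref{eq:series}, the coefficient of $t^{l+1}$ in $\Phi'(z)-z-\Psi'(z)$ vanishes for $l<k$. For $l\ge k$, its absolute value is at most $3+|g_l|\le4(8\tau)^l$. If $0\le z\le\lambda x$ and $x\le1/8$, then $t\le x/(2\tau)$, and
\[
|\Phi'(z)-z-\Psi'(z)|\le4t\sum_{l\ge k}(4x)^l\le(4x)^k.
\]
Integrating gives $|\Phi(\lambda x)-\lambda^2x^2/2-\alpha x^2/(1-x)|\le(4x)^k$. It remains to multiply by $c_0(1-x)$.
\end{proof}

\section{Local functions and expander walks}\label{app:walk}

The hidden index ranges over the set $\Omega:=\FF_2^{K\times K}$ of binary matrices. We write $\Av$ for the uniform average over $\Omega$, and $\|\cdot\|_2$ for the corresponding $L^2$ norm. A \emph{probe} is a pair $p=(u,v)\in\FF_2^K\times\FF_2^K$, and $\omega[p]:=u^T\omega v\in\FF_2$.

For every integer $j$, the Margulis--Gabber--Galil graph on $j^2$ vertices is $8$-regular, and its non-trivial eigenvalues are at most $5\sqrt2$ in absolute value \citep[Theorem 8.2]{HLW}. Taking $j=2^K$ and a fixed power of this graph, we obtain a regular multigraph of constant degree on the probes. Its normalized adjacency operator $\mathsf G$ satisfies $\|\mathsf G-\Pi\|\le1/16$, where $\Pi$ is the averaging operator.

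Let $\Sigma$ be the set of walks $\sigma=(p_1,\ldots,p_K)$ in this multigraph, counted with multiplicity, so that $|\Sigma|=2^{O(K)}$. Each walk defines a linear map $X_\sigma(\omega):=(\omega[p_1],\ldots,\omega[p_K])$. A real function on $\Omega$ is \emph{$j$-local} if it is a function of at most $j$ of the maps $X_\sigma$. Let $W_j$ be the linear span of the $j$-local functions, so that $W_i\cdot W_j\subset W_{i+j}$, and put $W:=W_{12}$. The space $W$ has an orthonormal basis of
\[
D\le(2^K|\Sigma|)^{12}=2^{O(K)}
\]
characters of $\Omega$, each of them $12$-local. In particular, $\|f\|_\infty\le\sqrt D\,\|f\|_2$ on $W$.

Given $\omega_0\in\Omega$, define the functions
\begin{equation}\label{eq:h}
h_p(\omega):=\mathbf 1\{\omega[p]=\omega_0[p]\},\qquad h_\sigma:=\prod_{p\in\sigma}h_p,\qquad\overline h:=\EE_\sigma h_\sigma,
\end{equation}
where $\EE_\sigma$ and $\EE_p$ denote uniform averages over walks and over probes.

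\begin{lem}\label{lem:walk}
Let $\LL$ be a linear form on the real functions on $\Omega$. Suppose that $\LL(f^2)\ge0$ for all $f\in W_5$, and that for some probe $p_0$, the value $\LL f$ depends only on the restriction of $f$ to $\{h_{p_0}=0\}$. Then $|\LL\overline h|\le q\,\LL1$. In particular, $\overline h(\omega)\le q$ for all $\omega\ne\omega_0$.
\end{lem}

\begin{proof}
The form $(f,f')\mapsto\LL(ff')$ is a semi-inner product on $W_5$. Write $|f|_\LL$ for its seminorm. For $f\in W_1$, we claim that
\begin{equation}\label{eq:two}
|h_pf|_\LL\le|f|_\LL\quad\text{for every }p,\qquad\text{and}\qquad\EE_p|h_pf|_\LL^2\le\tfrac34|f|_\LL^2.
\end{equation}
The first inequality holds because $|f|_\LL^2-|h_pf|_\LL^2=|(1-h_p)f|_\LL^2$.

For the second, write $p_0=(u_0,v_0)$. Given $p=(u,v)$, consider the four probes $p'=(u+\epsilon u_0,v+\epsilon'v_0)$ with $\epsilon,\epsilon'\in\FF_2$. The four values $(\omega-\omega_0)[p']$ sum to $(\omega-\omega_0)[p_0]$. So $\sum_{p'}h_{p'}\le3$ on $\{h_{p_0}=0\}$. The function $s_p:=(3-\sum_{p'}h_{p'})_+^{1/2}$ is $4$-local, and
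\[
0\le|s_pf|_\LL^2=3|f|_\LL^2-\sum_{p'}|h_{p'}f|_\LL^2.
\]
Averaging over $p$ proves \eqref{eq:two}.

Define families of functions indexed by the probes by $f_0(p):=1$ and $f_t(p):=h_p\cdot(\mathsf Gf_{t-1})(p)$. For $t\le K$, the function $f_t(p)$ is an average of products of the $h_{p'}$ along walks with $t$ vertices. Each such walk extends to a walk in $\Sigma$, so $f_t(p)\in W_1$. Also $\overline h=\EE_pf_K(p)$.

Let $[f]^2:=\EE_p|f(p)|_\LL^2$. Splitting $\mathsf G=\Pi+(\mathsf G-\Pi)$ and using \eqref{eq:two}, we get
\[
[f_t]\le\frac{\sqrt3}2\,\big|\EE_pf_{t-1}(p)\big|_\LL+\big[(\mathsf G-\Pi)f_{t-1}\big]
\le\Big(\frac{\sqrt3}2+\frac1{16}\Big)[f_{t-1}]\le\frac{15}{16}[f_{t-1}].
\]
Hence $|\overline h|_\LL\le[f_K]\le q\,|1|_\LL$, and the first claim follows from the Cauchy--Schwarz inequality. For the second, let $\LL$ be evaluation at $\omega$.
\end{proof}

\section{Proofs}\label{app:proofs}

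\subsection{Path consistency}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:path}}]
Given $(S_i,A_i)$, the variables $R_i-Q_*(A_i,S_i)$ and $-V_*(S_{i-1})$ have the same mean. The first sum therefore telescopes to $\EE V_*(S_n)=J_*$. The second identity follows from the first and from
\[
\tau\KL{\pi}{\pb}(s)=\tau\KL{\pi}{\pi_*}(s)+\int\big(Q_*(a,s)-V_*(s)\big)\,\pi(\mathrm da|s).\qedhere
\]
\end{proof}

\subsection{The upper bound}

The symbols $k$ and $D$ in this subsection are unrelated to those of Appendices~\ref{app:mix} and \ref{app:walk}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Choose $\rho\in(0,1)$ and a finite set $\mathcal C\subset\BB$ such that every point of $\BB$ is within distance $\rho\tau/\tau_0$ of $\mathcal C$. For (i), take $\rho=\tau_0/\tau$ and $\mathcal C=\{0\}$. For (ii), take $\rho=1/2$ and a net with $|\mathcal C|\le(4/\tau)^d$. Set
\[
X:=6n(1+\tau)\sqrt{|\mathcal C|},\qquad Y^2:=\frac{3n}{1-\rho^2},\qquad\Xi:=\frac{32X^2Y^2}{\eps^2},\qquad k:=\Big\lceil\frac{\log\Xi}{2\log(1/\rho)}\Big\rceil,
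\]
and
\begin{align}
T&:=\lceil5D\log(1+\Xi)\rceil,\qquad\text{where }D:=2+n|\mathcal C|\binom{d+k}{k},\label{eq:T}\\
N_0&:=\Big\lceil\frac{72n^2}{\eps_0^2}\Big(nd\log\Big(1+\frac{16n}{\eps_0}\Big)+\log\frac{2T}\delta\Big)\Big\rceil.\label{eq:N0}
\end{align}

\emph{Step 1: concentration.} The contribution of one episode to $\widehat F_t(\theta)$ lies in $[-3n,3n]$, and it is $2n$-Lipschitz in $\theta$ for the norm $\max_i\|\theta^{(i)}\|$. Take an $\eps_0/(8n)$-net of $\BB^n$ of size at most $(1+16n/\eps_0)^{nd}$. Apply Hoeffding's inequality with deviation $\eps_0/2$ at each point of the net, conditionally on the earlier iterations. With probability at least $1-\delta$,
\[
\sup_{\theta\in\BB^n}\big|\widehat F_t(\theta)-F(\pi_{\theta_t},\theta)\big|\le\eps_0\quad\text{at every iteration }t.
\]
We work on this event. By \eqref{eq:F}, the pair $(\theta_*,J_*)$ is always feasible, so $v_t\ge J_*$. If OPC stops at iteration $t$, then $J_n(\pi_{\theta_t})\ge v_t-3\eps/4-\eps_0\ge J_*-\eps$. It remains to show that it stops.

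\emph{Step 2: factorization.} Assign to each $\vartheta\in\BB$ a nearest point $o\in\mathcal C$, and put $z:=\tau_0(\vartheta-o)/\tau$, so that $\|z\|\le\rho$. Let $\mu_{o,s}$ be the law of $\psi(A,s)$ when $A$ has law $e^{u_o(a,s)/\tau}\pb(\mathrm da|s)$. Then
\[
u_\vartheta(a,s)=u_o(a,s)+\frac\tau{\tau_0}\,z\cdot\psi(a,s)-\tau\log\int e^{z\cdot\psi/\tau_0}\mu_{o,s}(\mathrm d\psi).
\]
By Proposition~\ref{prop:cumulant}, this equals $\langle\xi_o(a,s),(z^{\otimes j})_{j\ge0}\rangle$ for a vector $\xi_o(a,s)\in\mathcal F$ that does not depend on $z$. Its norm is at most $2+\frac32\cpi\tau\le2+5\tau$.

Let $\mathcal H$ be the direct sum of $\RR^2$ and of one copy of $\mathcal F$ for each pair $(i,o)\in\{1,\ldots,n\}\times\mathcal C$. Define
\[
x(\pi):=\Big(n,\ -\EE_\pi\sum_iR_i,\ \big(\EE_\pi\xi_o(A_i,S_i)\big)_{i,o}\Big),\qquad
y(\theta,v):=\big(v/n,\ 1,\ (y_{i,o})_{i,o}\big).
\]
Here $y_{i,o}=(z_i^{\otimes j})_{j\ge0}$ if $o$ is the point assigned to $\theta^{(i)}$, with $z_i$ the corresponding vector $z$, and $y_{i,o}=0$ otherwise. Then
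\[
v-F(\pi,\theta)=\langle x(\pi),y(\theta,v)\rangle,\qquad\|x(\pi)\|\le X,\qquad\|y(\theta,v)\|\le Y.
\]
Replacing each copy of $\mathcal F$ by $\mathcal F_k$ gives a subspace $\mathcal H_k$ of dimension $D$. Every $y(\theta,v)$ is within distance $\rho^kY$ of $\mathcal H_k$.

\emph{Step 3: counting the iterations.} Suppose that none of the $T$ iterations stops. With $x_t:=x(\pi_{\theta_t})$ and $y_t:=y(\theta_t,v_t)$, we have
\[
\langle x_t,y_t\rangle\ge\eps/2,\qquad|\langle x_j,y_t\rangle|\le2\eps_0\quad\text{for }j<t.
\]
Work in the finite-dimensional span of $\mathcal H_k$ and these vectors. Let $\lambda_0:=\eps^2/(32X^2)$ and $\Gamma_j:=\lambda_0I+\sum_{t>j}y_ty_t^T$. Then
\[
x_j^T\Gamma_jx_j\le\lambda_0X^2+4T\eps_0^2\le\eps^2/16,
\]
so $y_j^T\Gamma_j^{-1}y_j\ge4$ by the Cauchy--Schwarz inequality. Thus $\det\Gamma_{j-1}\ge5\det\Gamma_j$, and $\log\det(\Gamma_0/\lambda_0)\ge T\log5$.

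On the other hand, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Use the blocks given by $\mathcal H_k$ and its orthogonal complement, and bound each through its trace. Since $Y^2/\lambda_0=\Xi$ and $\rho^{2k}\Xi\le1$,
\[
T\log5\le D\log(1+\Xi T/D)+T.
\]
With $s:=T/D\ge1$, this gives $0.6s\le\log(1+\Xi)+\log s\le\log(1+\Xi)+s/e$. Hence $s<5\log(1+\Xi)$, which contradicts \eqref{eq:T}.

OPC plays at most $TN_0$ episodes, and $TN_0=\widetilde O(D^2n^3d/\eps^2)$. This proves (i). For (ii), we also use $\binom{d+k}{k}\le2^{d+k}$ and $2^k\le2\sqrt\Xi$.
\end{proof}

\subsection{The lower bound: reducing the debt}

We now use the notation of Appendices~\ref{app:mix} and \ref{app:walk}.

\paragraph{Blocks.}
Each step of the hard MDP will use one of the following unit vectors as its parameter. We call their indices \emph{blocks}. Block $0$ has
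\[
\theta_0(\omega):=D^{-1/2}(\chi(\omega))_\chi,
\]
where $\chi$ runs over the characters in $W$. Every $f\in W$ can be written $\theta_0(\cdot)\cdot\psi$ with $\|\psi\|=\sqrt D\|f\|_2$.

The other blocks are the pairs $(\sigma_0,\sigma)\in\Sigma^2$. Writing $\mathbf e$ for standard basis vectors, put
\[
U_{\sigma_0,\sigma}(\omega):=|\Sigma|^{-1/2}\sum_{\sigma'\in\Sigma}\mathbf e_{(\sigma',X_{\sigma'}(\omega),X_{\sigma_0}(\omega),X_\sigma(\omega))},\qquad
\theta_{(\sigma_0,\sigma)}:=2^{-1/2}\big(U_{\sigma_0,\sigma_0},U_{\sigma_0,\sigma}\big).
\]
For any $\omega_0$, with the notation \eqref{eq:h}, we have $U_{\sigma_0,\sigma}(\omega)\cdot U_{\sigma_0,\sigma}(\omega_0)=(h_{\sigma_0}h_\sigma\overline h)(\omega)$. Hence
\begin{equation}\label{eq:admissible}
\tfrac12(1-h_\sigma)h_{\sigma_0}\overline h=\theta_{(\sigma_0,\sigma)}(\cdot)\cdot\psi,
\qquad\text{for the unit vector }\psi=2^{-1/2}\big(U_{\sigma_0,\sigma_0},-U_{\sigma_0,\sigma}\big)(\omega_0).
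\end{equation}
There are $2^{O(K)}$ blocks, each of dimension $2^{O(K)}$.

\paragraph{Moves.}
A \emph{decision} is a triple $(b,\beta,\ell)$, where $b$ is a block, $|\beta|\le1-K^{-4}$, and $\ell\in W$ satisfies $\tau\ell=\theta_b(\cdot)\cdot\psi$ for some $\psi$ with $\|\psi\|\le1$. In particular $\|\ell\|_\infty\le1$. A \emph{move} consists of a finitely supported random decision and a non-random function $g\in W$ with $\|g\|_\infty\le1$, such that the function $e:=g-\EE[\phi_\beta(\ell)]$ on $\Omega$ satisfies
\begin{equation}\label{eq:leak}
\|e\|_\infty\le1,\qquad\Av|e|\le\zeta:=2^{-K^2}+(4q)^k.
\end{equation}
We use two kinds of moves. In both, the mass missing from $\mu_1$ or $\mu_2$ is given to the trivial decision $(0,0,0)$.

\emph{Type I.} Let $f\in W$ satisfy $f^2\in W$ and $\|f\|_2=1$. Take $b=0$, $\ell=\lambda f/\sqrt D$, $\beta\sim\mu_1$ and $g=c_0\lambda^2f^2/(2D)$. Then \eqref{eq:leak} follows from Lemma~\ref{lem:quadrature}(i).

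\emph{Type II.} Fix $\omega_0$ and $\sigma_0$, and put $x:=h_{\sigma_0}\overline h$. Draw $\sigma$ uniformly and $\beta\sim\mu_2$ independently. Take $b=(\sigma_0,\sigma)$, $\ell=\lambda(1-h_\sigma)x$ and $g=G(x)\in W_4$. These are decisions by \eqref{eq:admissible}. Since $h_\sigma$ takes values in $\{0,1\}$ and $\phi_\beta(0)=0$,
\[
\EE[\phi_\beta(\ell)]=(1-x)\int\phi_\beta(\lambda x)\,\mu_2(\mathrm d\beta).
\]
At $\omega_0$, we have $x=1$ and $e=c_0\alpha$. Elsewhere $x\le q$ by Lemma~\ref{lem:walk}, so $|e|\le(4q)^k$ by Lemma~\ref{lem:quadrature}(ii). This gives \eqref{eq:leak}.

\medskip
The next statement is Blackwell's condition for our problem. Set
\[
Y_0:=\frac1{24\sqrt D},\qquad\eta:=qY_0,\qquad\kappa:=\frac{c_0\lambda^2\eta}{2D}\ge2^{-O(K)}.
\]

\begin{prop}\label{prop:move}
Let $w\in W$ be non-zero with $\Av w=0$, and put $\Lambda f:=\Av[wf]/\|w\|_2$. There is a move such that
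\[
\Lambda g-2\,\EE|\Lambda\ell|\ge\kappa.
\]
\end{prop}

\begin{proof}
Suppose that some $f$ with $f,f^2\in W$ satisfies $\Lambda f=0$ and $\Lambda(f^2)>\eta\Av f^2$. Then the move of type I built from $f/\|f\|_2$ works. We assume from now on that there is no such $f$.

Let $\LL:=\eta\Av-\Lambda$, so that $\LL1=\eta$. We identify sets with their indicators, and call an indicator $H\in W$ \emph{heavy} if $\LL H<0$. We claim that
\begin{equation}\label{eq:positive}
\LL(f^2)\ge0\quad\text{whenever }f,f^2\in W\text{ and }fH=0\text{ for some heavy }H.
\end{equation}
Indeed, $\Lambda H>0$, so there is a real $s$ with $\Lambda(f-sH)=0$. Since $(f-sH)^2=f^2+s^2H\in W$, our assumption gives $\LL(f^2)+s^2\LL H\ge0$, which proves \eqref{eq:positive}. Taking square roots, we obtain the special case
\begin{equation}\label{eq:local}
\LL f\ge0\quad\text{for every non-negative $12$-local $f$ that vanishes on some heavy set.}
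\end{equation}
The \emph{cells} of a set of walks are the non-empty joint level sets of their maps $X_\sigma$. By \eqref{eq:local}, a set of at most $12$ walks has at most one heavy cell.

\emph{Step 1: some walk has a heavy cell.} By Parseval's identity, some non-constant $12$-local character $\chi$ has $|\LL\chi|=|\Lambda\chi|\ge D^{-1/2}$. The cells $Z$ of the twelve walks that determine $\chi$ thus satisfy $\sum_Z|\LL Z|\ge D^{-1/2}>\eta=\sum_Z\LL Z$. So exactly one of them, $H$, is heavy, and
\[
2\LL(1-H)-\eta=\sum_Z|\LL Z|\ge D^{-1/2}.
\]
Write $H=H_1\cdots H_{12}$, where each $H_j$ is a cell of one walk. By \eqref{eq:local}, $\sum_j\LL(1-H_j)\ge\LL(1-H)$. Hence some walk $\sigma_0$ has a cell $H_0$ with $\LL(1-H_0)\ge Y_0$. This cell is heavy, because $Y_0>\eta$.

\emph{Step 2: the heavy cells come from one matrix.} Consider the sets of at most $12$ walks that contain $\sigma_0$. Each has exactly one heavy cell, since $H_0$ is a union of its cells. For the same reason, the heavy cell of a larger set is contained in that of a smaller one.

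For a probe $p$, choose a walk $\sigma$ through $p$, and let $\mathsf c(p)$ be the value of $\omega[p]$ on the heavy cell of $\{\sigma_0,\sigma\}$. By the nesting just noted, this value does not depend on the choice of $\sigma$. Moreover, on any three probes, $\mathsf c$ agrees with a matrix in the heavy cell of a set of at most four walks. Hence $\mathsf c$ is bilinear, and $\mathsf c(p)=\omega_0[p]$ for some $\omega_0\in\Omega$. With the notation \eqref{eq:h} for this $\omega_0$, we have $H_0=h_{\sigma_0}$, and $H_\sigma:=h_{\sigma_0}h_\sigma$ is heavy for every $\sigma$.

\emph{Step 3: agreement is small outside the heavy cells.} Let $Z\ne H_\sigma$ be a cell of $\{\sigma_0,\sigma\}$. There is a probe $p_0$ on one of these two walks such that $h_{p_0}=0$ on $Z$. For $f\in W_5$, we have $Zf\in W_7$ and $Zf^2\in W_{12}$, so $\LL(Zf^2)\ge0$ by \eqref{eq:positive}. Lemma~\ref{lem:walk} therefore applies to the form $f\mapsto\LL(Zf)$. Summing over $Z$ gives
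\[
\LL\big((1-H_\sigma)\overline h\big)\le q\,\LL(1-H_\sigma).
\]
Put $x:=h_{\sigma_0}\overline h=\EE_\sigma H_\sigma$ and $f_\sigma:=(1-h_\sigma)x=(1-H_\sigma)x$. Each of the functions $f_\sigma x$, $f_\sigma(1-x)$ and $(1-H_\sigma)(\overline h-x)$ is an average of $4$-local indicators that vanish on $H_\sigma$. By \eqref{eq:local},
\[
0\le\LL(f_\sigma x)\le\LL f_\sigma\le q\,\LL(1-H_\sigma).
\]
Let $Y:=\LL(1-x)$. Since $\LL(H_0-H_\sigma)\ge0$ for all $\sigma$, we have $Y\ge Y_0$, and so $\eta\le qY$. Averaging the last display over $\sigma$ yields
\begin{equation}\label{eq:small}
0\le\LL\big(x^2(1-x)\big)\le\LL\big(x(1-x)\big)=\EE_\sigma|\LL f_\sigma|\le qY.
\end{equation}

\emph{Step 4: the move of type II works.} If $0\le f\le1$, then $-\LL f\le\Lambda f\le\eta-\LL f$. Together with \eqref{eq:small} and $x^2=1-(1-x)-x(1-x)$, this gives
\[
\Lambda(x^2)\ge Y-\eta\ge(1-q)Y,\qquad\Lambda\big(x^2(1-x)\big)\ge-qY,\qquad\EE_\sigma|\Lambda f_\sigma|\le2qY.
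\]
For the move of type II built from $\omega_0$ and $\sigma_0$, we obtain
\[
\Lambda g-2\,\EE|\Lambda\ell|\ge c_0\alpha(1-q)Y-\frac{c_0\lambda^2}2qY-4\lambda qY\ge(c_0\alpha-4q)Y\ge qY\ge\kappa.\qedhere
\]
\end{proof}

\subsection{The lower bound: the hard instances}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Suppose first that $\tau\ge1$. Set
\[
\varrho:=\frac{16K^2}\kappa,\qquad\gamma:=\Big(1+\frac\kappa{8\varrho}\Big)^{-1},\qquad I:=\Big\lceil\frac{9\varrho K^2}\kappa\Big\rceil,
\]
so that $\gamma^I\le e^{-K^2}$. For each non-zero $w\in W$ of mean zero, fix a move given by Proposition~\ref{prop:move}. For $w=0$, use the trivial decision and $g=0$.

\emph{Step 1: the MDP $\mathcal M_\omega$.} The actions are $\pm1$. The rewards take the values $\pm1$, so we specify only their means. Unless stated otherwise, the mean reward and the features are zero, the baseline is uniform, and the action has no effect. The state records the time and the current debt $w$, which is an element of $W$ of mean zero. It also records the decision and the action of the current round, once they have been drawn and taken, and the progress of a settlement.

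Let $\chi(\omega):=(-1)^{\omega_{11}}$. At the first step, action $a$ has feature $a\mathbf e_1$ and creates the debt $w=a\chi/\tau$. At most $I$ rounds follow. A round that starts with debt $w$ proceeds as follows.
\begin{itemize}
\item The environment draws a decision $(b,\beta,\ell)$ from the move attached to $w$.
\item There is one step for each block, in a fixed order. At the step of block $b$, the baseline has mean $\beta$ and action $a$ has feature $a\psi$, where $\tau\ell=\theta_b(\cdot)\cdot\psi$. For the action $a$ taken at this step, put $\xi:=(a-\beta)\ell-g$. Note that $\|\xi\|_\infty\le3$.
\item The amount $\tau(e(\omega)+\Av\xi)$ is paid as mean reward, in equal parts over $\lceil4\tau\rceil$ steps.
\item With probability $1-\gamma$, the process moves to an absorbing state. Otherwise, the debt becomes $w':=(w+\xi-\Av\xi)/\gamma$.
\end{itemize}
If the debt after a round has $\|w\|_2>\varrho$, or if all $I$ rounds have been played, the debt is \emph{settled}. This means that $\tau w(\omega)$ is paid in equal parts over $\lceil\tau\sqrt D(\varrho+4)\rceil$ steps, after which the process is absorbed. A round changes $\|w\|_2$ by at most $3+\kappa/4\le4$, so all mean rewards lie in $[-1,1]$.

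We keep only the reachable states, which are finite in number. The transitions, the features and the baseline do not depend on $\omega$. The horizon and the dimension are at most $2^{CK}$ for an absolute constant $C$, and both can be increased by padding.

\emph{Step 2: realizability.} We show by backward induction that $V_*=\tau w(\omega)$ at the start of each round and of each settlement. For a settlement this is clear. Within a round, at the step of block $b$, the induction hypothesis gives
\[
Q_*(a,s)=\tau\big(e(\omega)+\Av\xi\big)+\gamma\tau w'(\omega)=\tau\big(w+e-g+(a-\beta)\ell\big)(\omega).
\]
Hence $V_*(s)=\tau(w+e-g+\phi_\beta(\ell))(\omega)$. Its average over the decision is $\tau w(\omega)$, by the definition of $e$.

At this step, $\pi_*(a|s)$ is proportional to $\pb(a|s)\exp(\theta_b(\omega)\cdot a\psi/\tau)$. At the first step, it is proportional to $\exp(a\chi(\omega)/\tau)$. At all other states, $\pi_*=\pb$ and the features vanish. So A1 holds, with the parameter $\chi(\omega)\mathbf e_1$ at the first step and $\theta_b(\omega)$ at every step of block $b$.

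\emph{Step 3: settlement is rare under every strategy.} We use an exponential drift argument \citep{Hajek}. Suppose that $18/\kappa\le\|w\|_2\le\varrho$. For either action, $\Lambda\xi\le2|\Lambda\ell|-\Lambda g$, so $\EE[\Lambda\xi]\le-\kappa$ given the past. Also
\[
\|w'\|_2\le\|w+\xi-\Av\xi\|_2+\frac\kappa4\le\|w\|_2+\Lambda\xi+\frac9{2\|w\|_2}+\frac\kappa4 .
\]
The increment $\|w'\|_2-\|w\|_2$ thus lies in $[-4,4]$ and has conditional mean at most $-\kappa/2$. By Hoeffding's lemma, $\exp(\kappa\|w\|_2/16)$ does not increase in conditional expectation. If instead $\|w\|_2<18/\kappa$, its next value is at most $e^{11/8}<4$.

Freeze this quantity at a settlement, and set it to zero after a random termination. Its expectation after $I$ rounds is then at most $4(I+1)$. By Markov's inequality and $\gamma^I\le e^{-K^2}$, each episode contains a settlement with conditional probability at most $(4I+5)e^{-K^2}$, whatever the strategy.

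\emph{Step 4: the learner cannot find $\chi(\omega)$.} Let $\mathcal M_\varnothing$ be the same MDP, with $e(\omega)$ and the settlement payments replaced by zero. Run a learner for $N$ episodes in $\mathcal M_\varnothing$ and in $\mathcal M_\omega$. Couple the two runs so that they agree until the first reward that differs. Two rewards in $\{\pm1\}$ whose means differ by $\Delta$ can be coupled to differ with probability $|\Delta|/2$. The run in $\mathcal M_\varnothing$ does not depend on $\omega$. So, for uniform $\omega$, \eqref{eq:leak} and Step 3 bound the probability that the runs differ by
\[
N\big(I\tau\zeta+(4I+5)e^{-K^2}\big)\le10NI\tau\zeta.
\]
Let $\widehat a$ be the mean first action of the output policy. If $\widehat a\chi(\omega)\le0$, then by Lemma~\ref{lem:path} the first step alone makes this policy suboptimal by at least
\[
\tau\log\cosh(1/\tau)-\widehat a\chi(\omega)\ge\tau\log\cosh(1/\tau)>\frac1{3\tau}.
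\]
For the run in $\mathcal M_\varnothing$, the event $\widehat a\chi(\omega)>0$ has probability at most $1/2$. A learner that succeeds with probability $2/3$ on every $\mathcal M_\omega$ therefore has $10NI\tau\zeta\ge1/6$. Since $\zeta\le2q^{k/2}$ and $I\tau\le2^{O(K)}$,
\[
\log N\ge\tfrac12kK\log(16/15)-O(K).
\]

\emph{Step 5: choice of $K$.} Take $K:=\lfloor C^{-1}\log_2m\rfloor$. By \eqref{eq:constants},
\[
k=\Big\lfloor\frac{K\log(16/15)}{4\log(32\tau)}\Big\rfloor .
\]
If $c$ is small enough, $m_0$ is large enough and $\tau\le m^c$, then $k$ exceeds any prescribed absolute constant. The standing assumptions of Appendix~\ref{app:mix} then hold, and the term $O(K)$ is absorbed. This proves the bound for $\tau\ge1$.

For $\tau<1$, take the instances built for temperature $1$ and multiply their rewards and features by $\tau$. At temperature $\tau$, the policies $\pi_\theta$ and $\pi_*$ are unchanged, and the objective is multiplied by $\tau$.
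\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:minimax}}]
The lower bounds follow from Theorem~\ref{thm:lower}, since $m\ge n^{1/A}$. For the upper bounds, apply Theorem~\ref{thm:upper}(i) with $\delta=1/3$. We have $\log\Xi=O(\log n)$ and $\binom{d+k}{k}\le(d+1)^k$. For $\tau\ge1$, the constants are uniform, because $1-\tau_0^2/\tau^2\ge1/2$ and $\log(\tau/\tau_0)\ge\frac12\log(2\tau)$.
\end{proof}

\section{Assumptions}\label{app:assumptions}

\begin{itemize}
\item Realizability enters the upper bound only through the second identity in \eqref{eq:F}.
\item The unit norms fix the scale of the temperature. If $\|\theta_*^{(i)}\|\le B_1$ and $\|\psi\|\le B_2$, the condition of Theorem~\ref{thm:upper}(i) reads $\tau>\tau_0B_1B_2$.
\item Bounded rewards are used for concentration and to bound $x(\pi)$ and $J_*$.
\item OPC needs $\pb(\cdot|s)$ and $\psi(\cdot,s)$ only at the states that it visits. The lower bound holds even when they are known at all states.
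\end{itemize}

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2021)]{AKLM}
A.~Agarwal, S.~M. Kakade, J.~D. Lee and G.~Mahajan.
On the theory of policy gradient methods: optimality, approximation, and distribution shift. \emph{JMLR}, 22, 2021.

\bibitem[Ajtai et~al.(1987)]{AKS}
M.~Ajtai, J.~Koml\'os and E.~Szemer\'edi.
Deterministic simulation in LOGSPACE. \emph{STOC}, 1987.

\bibitem[Alev et~al.(2020)]{Alev}
V.~L. Alev, F.~G. Jeronimo, D.~Quintana, S.~Srivastava and M.~Tulsiani.
List decoding of direct sum codes. \emph{SODA}, 2020.

\bibitem[Arveson(1998)]{Arveson}
W.~Arveson.
Subalgebras of $C^*$-algebras III: multivariable operator theory. \emph{Acta Math.}, 181, 1998.

\bibitem[Bhandari and Russo(2019)]{BR}
J.~Bhandari and D.~Russo.
Global optimality guarantees for policy gradient methods. arXiv:1906.01786, 2019.

\bibitem[Blackwell(1956)]{Blackwell}
D.~Blackwell.
An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6, 1956.

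\bibitem[Chen et~al.(2026)]{CSS}
Z.~Chen, D.~\v{S}i\v{s}ka and L.~Szpruch.
Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939, 2026.

\bibitem[Drury(1978)]{Drury}
S.~W. Drury.
A generalization of von Neumann's inequality to the complex ball. \emph{Proc. Amer. Math. Soc.}, 68, 1978.

\bibitem[Du et~al.(2021)]{Du}
S.~S. Du, S.~M. Kakade, J.~D. Lee, S.~Lovett, G.~Mahajan, W.~Sun and R.~Wang.
Bilinear classes: a structural framework for provable generalization in RL. \emph{ICML}, 2021.

\bibitem[Foster et~al.(2025)]{FMR}
D.~J. Foster, Z.~Mhammedi and D.~Rohatgi.
Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. arXiv:2503.07453, 2025.

\bibitem[Ged and Han Veiga(2023)]{GV}
F.~G. Ged and M.~Han Veiga.
Matryoshka policy gradient for entropy-regularized RL: convergence and global optimality. arXiv:2303.12785, 2023.

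\bibitem[Hajek(1982)]{Hajek}
B.~Hajek.
Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.}, 14, 1982.

\bibitem[Hoory et~al.(2006)]{HLW}
S.~Hoory, N.~Linial and A.~Wigderson.
Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.}, 43, 2006.

\bibitem[Huang et~al.(2026)]{Huang}
A.~Huang, N.~Jiang, S.~M. Kakade, S.~Malladi, A.~Krishnamurthy and D.~J. Foster.
A theory of policy optimization in post-training: coverage collapse and reference resets. arXiv:2611.14467, 2026.

\bibitem[Jiang et~al.(2017)]{Jiang}
N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford and R.~E. Schapire.
Contextual decision processes with low Bellman rank are PAC-learnable. \emph{ICML}, 2017.

\bibitem[Nachum et~al.(2017)]{Nachum}
O.~Nachum, M.~Norouzi, K.~Xu and D.~Schuurmans.
Bridging the gap between value and policy based reinforcement learning. \emph{NeurIPS}, 2017.

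\bibitem[Shalev-Shwartz et~al.(2011)]{SSS}
S.~Shalev-Shwartz, O.~Shamir and K.~Sridharan.
Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM J. Comput.}, 40, 2011.

\bibitem[Vakili et~al.(2021)]{Vakili}
S.~Vakili, K.~Khezeli and V.~Picheny.
On information gain and regret bounds in Gaussian process bandits. \emph{AISTATS}, 2021.

\bibitem[Wang et~al.(2021)]{WWK}
Y.~Wang, R.~Wang and S.~M. Kakade.
An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. arXiv:2103.12690, 2021.

\bibitem[Weisz et~al.(2021)]{WAS}
G.~Weisz, P.~Amortila and C.~Szepesv\'ari.
Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. \emph{ALT}, 2021.

\bibitem[Weisz et~al.(2022)]{WSG}
G.~Weisz, C.~Szepesv\'ari and A.~Gy\"orgy.
TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. \emph{ALT}, 2022.

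\bibitem[Xie et~al.(2024)]{XPO}
T.~Xie, D.~J. Foster, A.~Krishnamurthy, C.~Rosset, A.~Awadallah and A.~Rakhlin.
Exploratory preference optimization: harnessing implicit $Q^*$-approximation for sample-efficient RLHF. arXiv:2405.21046, 2024.

\end{thebibliography}

\end{document}
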